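# On the Cost of Tuning the GSOR Preconditioner for Double Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized successive overrelaxation (GSOR) preconditioner for double saddle-point systems has three parameters. We determine the cost of not knowing them, in exact arithmetic, when the constraint blocks are accessed by matrix-vector products. Cost is measured in GSOR steps. A parameter-free method of cost $k(k+1)$ does at least as well as $k$ steps of preconditioned GMRES with any fixed parameters. If the first block of the right-hand side vanishes, cost $k(k+1)/2$ suffices, and every deterministic algorithm with this guarantee needs at least $(k-1)(k-2)/2$. For such right-hand sides, if one parameter is unknown and confined to a given list of $K$ values, the deterministic cost lies between $\sum_{i=1}^{k-2}\min\{i,K\}$ and $\sum_{i=1}^{k}\min\{i,K\}$. For $k\ge11$, randomized algorithms need more than $(k-6)^2/8$ when that parameter ranges over an interval, however short. The hard systems depend on the algorithm, and no bound is placed on their condition numbers.

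**Key words.** double saddle-point systems, successive overrelaxation, preconditioning, parameter selection, lower bounds.

**AMS subject classifications.** 65F08, 65F10, 65Y20, 68Q17.

## 1. Introduction

Our subject is the double saddle-point system

$$
\mathcal Aw:=\begin{pmatrix}A&B^T&C^T\\ B&0&0\\ C&0&-D\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}f\\g\\h\end{pmatrix}=:b. \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ and $D\in\mathbb R^{p\times p}$ are symmetric positive definite (SPD), and $B\in\mathbb R^{m\times n}$ has rank $m$. Such systems occur in liquid crystal modeling and Stokes–Darcy flow [4, 11].

Huang, Dai, Orban, and Saunders [11] carried the GSOR method of Bai, Parlett, and Wang [2] over to (1.1). For an SPD matrix $P$ and nonzero parameters $\omega,\tau,\theta$, their iteration is

$$
w_{i+1}=w_i+\mathcal M^{-1}(b-\mathcal Aw_i),\qquad
\mathcal M=\begin{pmatrix}A/\omega&0&0\\ B&-P/\tau&0\\ C&0&-D/\theta\end{pmatrix}. \tag{1.2}
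$$

They gave conditions for convergence, proposed $\mathcal M$ with $\omega=1$ as a preconditioner, and bounded the preconditioned spectrum. They left open how the parameters should be chosen. Recent preconditioners for (1.1) also depend on parameters [14].

We ask how well any such choice can do once the work of making it is counted. Let

$$
\mathcal K_k(\omega,\tau,\theta)=\operatorname{span}\{(\mathcal M^{-1}\mathcal A)^i\mathcal M^{-1}b:0\le i<k\},\qquad
\operatorname{Res}(w)=\frac{\|b-\mathcal Aw\|}{\|b\|}.
$$

With a zero initial guess, $\mathcal K_k$ contains the $k$th iterates of GSOR and of preconditioned GMRES. Our benchmark is the smallest residual in $\mathcal K_k$ for the best parameters.

An *algorithm* is given $b,A,P,D$, and learns about $B$ and $C$ only from products, in exact arithmetic. Each vector it multiplies, and its output, may be any Borel function of the earlier results and, if the algorithm is randomized, of a random seed. It has *cost* $N$ if it uses at most $N$ products with each of $B,B^T,C,C^T$. A step of (1.2) has cost one, as does a product with $\mathcal M^{-1}\mathcal A$.

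We show that the benchmark can be met for all parameter triples at cost $k(k+1)$, or $k(k+1)/2$ if $f=0$. For deterministic algorithms the latter figure is optimal up to replacing $k$ by $k-2$. Randomization can save at most a factor of $4+o(1)$. The lower bounds concern GMRES with the GSOR preconditioner, rather than the stationary iteration alone, and they use ill-conditioned systems.

Lower bounds on the number of products needed to solve linear systems are due to Nemirovsky [15] for deterministic algorithms. For randomized algorithms they are due to Braverman et al. [6], Dereziński, Epperly, and Meyer [7], and Shamir [16]. Kovalev and Borodich [13] treat saddle-point problems. These bounds are expressed through condition numbers and do not separate a tuned method from an untuned one. Khodak et al. [12] learn the SOR parameter over a sequence of systems, and DiPaolo and Gu [8] select a preconditioner by estimating a surrogate for its quality. We know of no superlinear lower bound in the literature for matching $k$ GMRES steps with the best fixed parameter.

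On the algorithmic side, multipreconditioned GMRES [10] searches a space that grows exponentially in general, and linearly for shifted systems [3]. Spaces containing a whole parametric family of Krylov spaces were used by Weile et al. [17] and by Autio and Hannukainen [1]. Our upper bound applies their idea. What is special to GSOR is that its three parameters lead to an array with only two indices.

Section 2 presents the parameter-free method. Sections 3 and 4 prove the deterministic and randomized lower bounds, and section 5 concludes.

**Notation.** Norms are Euclidean, $\langle\cdot,\cdot\rangle$ is the trace inner product, and $G^+$ is the pseudoinverse of $G$. We put

$$
N_K(k)=\sum_{i=1}^k\min\{i,K\}.
$$

## 2. A parameter-free method

The following method builds a triangular array of two-column matrices.

**Algorithm 2.1.**

1. Set $X_{00}=(A^{-1}f\ \ 0)$, $Y_{10}=P^{-1}(BA^{-1}f\ \ g)$, and $Z_{01}=D^{-1}(CA^{-1}f\ \ h)$. Set all $Y_{0j}$ and $Z_{i0}$ to zero.
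2. For $l=1,\dots,k-1$ and all $i,j\ge0$ with $i+j=l$, compute
$$
X_{ij}=A^{-1}(B^TY_{ij}+C^TZ_{ij}),\quad Y_{i+1,j}=P^{-1}BX_{ij},\quad Z_{i,j+1}=D^{-1}CX_{ij}.
$$
3. Minimize $\operatorname{Res}$ over the space $\mathcal S_k$ of vectors $(x,y,z)$ whose blocks lie in the spans of the columns of the $X_{ij}$, $Y_{ij}$, and $Z_{ij}$, respectively.

**Theorem 2.1.** *For all nonzero $\omega,\tau,\theta$ we have $\mathcal K_k(\omega,\tau,\theta)\subset\mathcal S_k$. Algorithm 2.1 has cost $k(k+1)$, and cost $k(k+1)/2$ if $f=0$.*

*Proof.* The iterates $w_1,\dots,w_k$ of (1.2) with $w_0=0$ span $\mathcal K_k$. Their formal power series $(x,y,z)=\sum_iw_i\xi^i$ is the unique solution of

$$
x=\alpha A^{-1}\Big(\frac{f}{1-\xi}-B^Ty-C^Tz\Big),\quad
y=\beta P^{-1}\Big(Bx-\frac{\xi g}{1-\xi}\Big),\quad
z=\gamma D^{-1}\Big(Cx-\frac{\xi h}{1-\xi}\Big),
$$

where

$$
\alpha=\frac{\omega\xi}{1-(1-\omega)\xi},\qquad\beta=\frac{\tau}{1-\xi},\qquad\gamma=\frac{\theta}{1-(1-\theta)\xi}.
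$$

Put $e=(\alpha,-\xi)^T/(1-\xi)$. Substitution shows that

$$
x=\sum_{i+j\ge0}(-\alpha)^{i+j}\beta^i\gamma^jX_{ij}e,\qquad
\begin{pmatrix}y\\z\end{pmatrix}=\sum_{i+j\ge1}(-\alpha)^{i+j-1}\beta^i\gamma^j\begin{pmatrix}Y_{ij}\\Z_{ij}\end{pmatrix}e.
$$

Since $\xi$ divides $\alpha$ and $e$, the coefficients of $\xi,\dots,\xi^k$ lie in $\mathcal S_k$.

There are $k(k+1)/2$ matrices of each kind, apart from those set to zero. Steps 1–3 need only the products $BX_{ij}$, $CX_{ij}$, $B^TY_{ij}$, and $C^TZ_{ij}$. If $f=0$, all first columns vanish. ∎

**Theorem 2.2.** *Let $f=0$ and let $\Lambda$ be a set of $K$ positive numbers. The residual can be minimized over $\sum_{\tau\in\Lambda}\mathcal K_k(1,\tau,1)$ at cost $N_K(k)$.*

*Proof.* The $i$th Krylov vector is $(\hat x_1+\dots+\hat x_{i-1},y_i,z_i)$, where $y_1=-\tau P^{-1}g$, $z_1=-D^{-1}h$, and

$$
\hat x_i=A^{-1}(B^Ty_i+C^Tz_i),\quad y_{i+1}=\tau P^{-1}B\hat x_i,\quad z_{i+1}=z_i+D^{-1}C\hat x_i.
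$$

Each of $\hat x_{i-1}$, $y_i/\tau$, and $z_i$ is a polynomial in $\tau$ of degree less than $i$. Its values on $\Lambda$ therefore span at most $\min\{i,K\}$ dimensions. Run the $K$ sequences together and multiply only a basis of each span. ∎

**Remark 2.3.** For ordinary saddle-point systems ($p=0$), only the entries with $j=0$ remain, and Algorithm 2.1 has cost $2k$. The quadratic cost is caused by the second constraint block.

## 3. A lower bound for deterministic algorithms

Both lower bounds use systems with

$$
A=I,\quad P=I,\quad D=I,\quad m=p=2k^2,\quad n=6k^2,\quad b=(0,c). \tag{3.1}
$$

Here $c$ is the first coordinate vector of $\mathbb R^d$, and $d=m+p$. Let $\mathcal Y$ and $\mathcal Z$ be the two coordinate blocks of $\mathbb R^d$, with projectors $\Pi_1$ and $\Pi_2$. Define

$$
G=\begin{pmatrix}B\\C\end{pmatrix},\quad S=GG^T+\Pi_2,\quad E=\tau\Pi_1+\Pi_2,\quad T=ES,\quad v_i=v_i(\tau)=T^ic.
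$$

For $\omega=\theta=1$,

$$
\mathcal M^{-1}\mathcal A=\begin{pmatrix}I&G^T\\0&T\end{pmatrix},\qquad \mathcal M^{-1}b=-\tau b. \tag{3.2}
$$

**Lemma 3.1.** *Suppose $G$ has full row rank and $\psi(T)c=0$ for a polynomial $\psi$ of degree less than $k$ with $\psi(0)\ne0$. Then $\mathcal A^{-1}b\in\mathcal K_k(1,\tau,1)$.*

*Proof.* By (3.2), $(I-\mathcal M^{-1}\mathcal A)\psi(\mathcal M^{-1}\mathcal A)\mathcal M^{-1}b=0$. Multiply by $(\mathcal M^{-1}\mathcal A)^{-1}$. ∎

A *left query* is a vector $q\in\mathcal Y\cup\mathcal Z$, with answer $G^Tq$. A *right query* is a vector $x\in\mathbb R^n$, with answer $Gx$. After each left query we grant the right query $G^Tq$ for free. At any stage, $Q$ and $R$ denote the spans of the left and right queries, and $H$ is the smallest $\Pi_1$-invariant subspace containing $c$, $Q$, and $GR$. Thus $G^TQ\subset R$ and $SQ\subset H$.

We start from a system on which every listed parameter works, but whose Krylov sequences are far from coinciding in dimension. Let $L=k-2\ge1$.

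**Lemma 3.2.** *Let $0<\varepsilon<1$ and let $\Lambda\subset(0,\infty)$ be finite. There is a symmetric $S_0\succeq(1+\varepsilon^{-2})I$ with the following properties when $G=\big((S_0-\Pi_2)^{1/2}\ \ 0\big)$.*

*(a) The vector $c$ and the off-diagonal part of $S_0$ are supported on at most $k^2/2$ coordinates of each block, called the comb.*

*(b) For every $\tau\in\Lambda$, some $w\in\mathcal K_k(1,\tau,1)$ has $\operatorname{Res}(w)<\varepsilon$.*

*(c) With $V_0=\operatorname{span}\{v_i(\tau):i<L,\ \tau\in\Lambda\}$, we have $\operatorname{dist}(c,S_0V_0)>1-\varepsilon$.*

*(d) For $1\le i\le L+1$ there is a linear map $\zeta_i=\zeta_i\Pi_2:\mathbb R^d\to\mathbb R^i$ such that $\zeta_iv_i(\tau)=(1,\tau,\dots,\tau^{i-1})$ and $\zeta_iv_j(\tau)=0$ for $j<i$.*

*Proof.* Choose distinct coordinate vectors $y_0=c,y_1,\dots,y_L$ in $\mathcal Y$ and $z_{ij}$, $0\le j<i\le L+1$, in $\mathcal Z$. On the span of the $y_i$, let $J$ be the SPD tridiagonal matrix of the form

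$$
\sum_{i<L}(\varepsilon\xi_i-\xi_{i+1})^2+\xi_L^2,
$$

and let $J$ be the identity elsewhere. Let $J_1$ be the adjacency matrix of the paths $y_j,z_{j+1,j},\dots,z_{L+1,j}$, $0\le j\le L$. Put $S_0=\lambda(J+\eta J_1)$, where $\lambda J\succ(1+\varepsilon^{-2})I$ and $\eta>0$ is small. Then (a) holds.

For $\eta=0$, Lemma 3.1 gives a polynomial in $\mathcal M^{-1}\mathcal A$ of degree less than $k$ that maps $b$ to the solution. Keeping this polynomial fixed gives (b) for small $\eta$.

Since $V_0\perp y_L$, the vector $S_0^{-1}y_L$ is orthogonal to $S_0V_0$. For $\eta=0$ it is proportional to $\sum_i\varepsilon^iy_i$, whose angle with $c$ has cosine at least $\sqrt{1-\varepsilon^2}>1-\varepsilon$. This gives (c).

The comb is a tree, and $z_{ij}$ is at distance $i$ from $c$. Exactly $j$ steps of the connecting path enter $\mathcal Y$. The $z_{ij}$ coordinate of $v_i(\tau)$ is therefore a nonzero constant times $\tau^j$, and that of each earlier vector is zero. This gives (d). ∎

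**Theorem 3.3.** *Let $k\ge3$ and $0<\varepsilon<1$, and let $\Lambda$ be a set of $K$ positive numbers. For every deterministic algorithm of cost less than $N_K(k-2)$, there are $\tau\in\Lambda$ and a system (3.1), with $B$ of full row rank, such that*

$$
\min_{w\in\mathcal K_k(1,\tau,1)}\operatorname{Res}(w)<\varepsilon,
$$

*while the output of the algorithm has $\operatorname{Res}>1-2\varepsilon$.*

*Proof.* We may assume $K\le L$, because $N_K(L)$ is constant for $K\ge L$. Start with the matrix $G$ of Lemma 3.2. The $v_i(\tau)$ always refer to $S_0$. As the algorithm runs, we fill in zero columns of $G$ and discard elements of $\Lambda$. Let

$$
V=V_0+\operatorname{span}\{v_L(\tau),v_{L+1}(\tau):\tau\text{ not discarded}\}.
$$

By (d) and Vandermonde's determinant, the listed vectors are independent modulo $V_0$.

We use the rotation argument of [15]. Let $O$ be block diagonal and orthogonal, fixing $H$ pointwise, and let $O'$ be orthogonal, fixing $R$ pointwise. Replacing $G$ by $OGO'^T$ changes no earlier answer. We make such a replacement before each query and carry our coordinate axes along.

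We may therefore assume that the component of each query orthogonal to $H$ (or $R$) is a multiple of an *unused* coordinate vector. This means a coordinate outside the comb (or the index of a zero column) on which all earlier vectors vanish. The assumption excludes the free queries, and a column used in this way stays zero. For cost $N<k^2/2$, we use at most $3N$ such coordinates in each block and $4N+1$ columns, so enough are available.

Consequently $R\subset G^TQ+\ker G$, and right queries other than the free ones do not enlarge $H$. We maintain four properties.

1. Every added column is orthogonal to $V$.
2. $Q\cap V\subset V_0$.
3. If $v\in H$ is supported on the comb, then $\Pi_2v\in\Pi_2S_0(Q\cap V_0)$.
4. $\operatorname{dist}(c,S(Q+V_0))>1-\varepsilon$.

They hold initially. Consider a left query $q$. Adding its unused coordinate to $H$ preserves property 3.

If $q\in Q+V_0$, we answer without changing $G$. The only further vectors added to $H$ are the two blocks of $S_0v$, for some $v$ in the new $Q\cap V_0$. All four properties persist.

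Otherwise we first arrange that $q\notin Q+V$. Suppose $q=q'+v$ with $q'\in Q$ and $v\in V$. Property 3 gives $\zeta_{L+1}v=0$, so

$$
v\equiv\sum_{\tau\text{ not discarded}}\beta_\tau v_L(\tau)\pmod{V_0},\qquad\beta\ne0. \tag{3.3}
$$

Discard one $\tau$ with $\beta_\tau\ne0$. By property 2, $q\notin Q+V$ for the new $V$.

Now let $r_0$ be the component of $q$ orthogonal to $Q+V$, scaled so that $r_0^Tq=1$. Take unused coordinate vectors $e\in\mathcal Y$ and $e'\in\mathcal Z$, put $r=r_0+t(e+e')$ in an unused column of $G$, and answer.

Earlier answers are unchanged, and properties 1 and 2 persist. The vector $Sq$ increases by $r$. Each of its two blocks contains its own unused coordinate, so property 3 persists. As $t\to\infty$, the direction of $Sq$ tends to that of $e+e'$, which is orthogonal to $c$ and to the old space $S(Q+V_0)$. We fix $t$ large enough to preserve property 4.

We claim that some $\tau$ survives. Suppose all are discarded. The vectors $v$ in (3.3) lie in the final $Q$, and their coefficient vectors form a nonsingular triangular matrix. Hence, for $i=L$ and every $\tau\in\Lambda$, there is a $v\in Q$ supported on the comb with

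$$
\zeta_iv=(1,\tau,\dots,\tau^{i-1}),\qquad\zeta_lv=0\quad(l>i). \tag{3.4}
$$

Suppose $v$ satisfies (3.4) with $i+1$ in place of $i\ge1$. By property 3, $\Pi_2v=\Pi_2S_0v'$ for some $v'\in Q\cap V_0$. Write

$$
v'=\sum_{l\le j}\sum_{\sigma\in\Lambda}\beta_{l\sigma}v_l(\sigma)
$$

with $j$ minimal, and put $\mu_l=\sum_\sigma\beta_{j\sigma}\sigma^l$. Since $v_j(\sigma)$ has degree at most $j$ in $\sigma$, minimality implies $(\mu_0,\dots,\mu_j)\ne0$.

From $\Pi_2S_0v_l=\Pi_2v_{l+1}$ we get $\zeta_{j+1}v=(\mu_0,\dots,\mu_j)$ and $\zeta_lv=0$ for $l>j+1$. Thus $j=i$ and $\mu_l=\tau^l$ for $l\le i$, so $v'$ satisfies (3.4).

By induction, (3.4) is solvable in $Q$ for all $1\le i\le L$ and $\tau\in\Lambda$. It follows that $\dim\Pi_2Q\ge N_K(L)$. This is impossible, since $\dim\Pi_2Q$ is at most the number of products with $C^T$.

For a surviving $\tau$, the added columns are orthogonal to $v_0(\tau),\dots,v_{k-1}(\tau)$. By (3.2), they change neither $\mathcal K_k(1,\tau,1)$ nor the action of $\mathcal A$ on it. Lemma 3.2(b) gives the first assertion.

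Finally, let the output be $w=(x,u)$ with $u\in\mathbb R^d$. Treating $x$ as a last right query, we have $x=G^Tu'+x_0$ with $u'\in Q$ and $Gx_0=0$. Then

$$
b-\mathcal Aw=\big(-x_0-G^T(u+u'),\ \ c-Su'+\Pi_2(u+u')\big).
$$

Because $GG^T\succeq\varepsilon^{-2}I$, the matrix $B$ has full row rank and $\|u+u'\|\le\varepsilon\operatorname{Res}(w)$. Property 4 gives

$$
1-\varepsilon<\|c-Su'\|\le(1+\varepsilon)\operatorname{Res}(w).\qquad∎
$$

**Remark 3.4.** For $f=0$, Theorems 2.2 and 3.3 place the deterministic cost for a list of $K$ values between $N_K(k-2)$ and $N_K(k)$. If $K=o(k)$, both are $(1+o(1))Kk$, so trying the values one after another is asymptotically optimal. For $K\ge k-2$, the lower bound is $(k-1)(k-2)/2$. Algorithm 2.1 handles all parameter triples for only $2k-1$ more.

## 4. A lower bound for randomized algorithms

The construction in section 3 reacts to the queries, so it does not apply to randomized algorithms. We now use singular systems whose null vector lies in a short Krylov space of $T$. To distinguish them from nearby nonsingular systems, an algorithm must query a long Krylov sequence of $T$. At low cost it can do so for only finitely many $\tau$.

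Let $k\ge11$ and put

$$
\ell=\lfloor(k-3)/2\rfloor,\qquad s=2\ell+1,\qquad N=\tfrac12\ell(\ell-1)-1.
$$

Then

$$
s+2\le k,\qquad\lfloor(k-6)^2/8\rfloor\le N-1,\qquad5N+s+1<k^2. \tag{4.1}
$$

### 4.1. Transcripts and chains

Call a deterministic algorithm *normal* if it has the following properties.

- It makes $N$ left queries in $\mathcal Y$, $N$ in $\mathcal Z$, and $2N$ right queries, in a fixed order of types. Each of these, together with its free query if it has one, is a *round*.
- Each query is a unit vector orthogonal to the current $Q$ or $R$. A free query is the normalized component of $G^Tq$ orthogonal to $R$, or any admissible vector if that component vanishes.
- The answers determine the residual of the output.

A deterministic algorithm of cost $N-1$ gives one normal algorithm for each order of types. Append the products that evaluate its residual, pad with further queries, and orthogonalize, replacing dependent queries by new ones. If the original departs from the prescribed order, continue arbitrarily and output zero. On every $G$, one of these finitely many algorithms returns the original output.

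The new information in a left query $q$ consists of the numbers $\langle qe^T,G\rangle$, for $e$ in an orthonormal basis of $R^\perp$. For a right query $x$ it consists of $\langle ex^T,G\rangle$, for $e$ in an orthonormal basis of $Q^\perp$. The information after a given round is thus a *transcript* $a\in\mathbb R^t$, with $t$ fixed and $a_i=\langle\Theta_i,G\rangle$. The $\Theta_i$ are orthonormal, and $\Theta_i$ is a Borel function of $a_1,\dots,a_{i-1}$.

A matrix $\Delta$ is *invisible* if it is orthogonal to all $\Theta_i$, that is, if $\Delta^TQ=0$ and $\Delta R=0$. We always have $\dim R\le4N$, and each block of $H$ has dimension at most $5N+1$.

A *$\tau$-chain of length $l$* is a sequence $v,Tv,\dots,T^{l-1}v$ in $Q$ with $v\ne0$. Its existence depends only on $\tau$ and the transcript.

**Lemma 4.1.** *After any round of a normal algorithm, Lebesgue-almost every transcript admits a $\tau$-chain of length $\ell$ for only finitely many $\tau>0$.*

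*Proof.* Consider a left query $q$. For almost every answer, $G^Tq\notin R$. As the answer to the free query varies, $Sq$ then ranges over a translate of $(Q+\mathbb Rq)^\perp$. So, for almost every transcript, neither $\Pi_1Sq$ nor $\Pi_2Sq$ belongs to the previous $H+\mathbb Rq$, for any left query $q$.

Fix such a transcript and build a basis of $H$ chronologically. Start with $c$. In each round append $q,\Pi_1Sq,\Pi_2Sq$ if there is a left query, and then $\Pi_1Gx,\Pi_2Gx$, omitting dependent vectors. The vectors $\Pi_\alpha Sq$ are never omitted. In particular, $\Pi_1S$ is injective on $Q$.

Define a linear map

$$
\iota:H\to\bigoplus_{j\ge0}(\mathbb R^2)^{\otimes j}\otimes\mathbb R^d
$$

recursively by $\iota(\Pi_\alpha Sq)=e_\alpha\otimes\iota(q)$, and by $\iota(v)=v$, in degree zero, for the other basis vectors. It is injective, by induction along the basis: independence of the earlier $\iota(q)$ implies independence of the $e_\alpha\otimes\iota(q)$, and these have no component of degree zero. By linearity,

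$$
\iota(Tv)=(\tau,1)\otimes\iota(v)\qquad(v\in Q).
$$

Suppose chains of length $\ell$ exist for infinitely many $\tau$. Choose distinct $\tau_0,\dots,\tau_{\ell-2}$ with chains $u_{i0},\dots,u_{i,\ell-1}$ such that all $\iota(u_{i0})$ have the same top degree. For fixed $j$, the tensors $(\tau_i,1)^{\otimes j}$, $0\le i\le j$, are independent. Comparing top-degree components shows that the $\ell(\ell-1)/2$ vectors $u_{ij}$, $0\le i\le j\le\ell-2$, are independent.

Their images $\Pi_1Su_{ij}=\tau_i^{-1}\Pi_1u_{i,j+1}$ are independent and lie in $\Pi_1Q$. This contradicts $\dim\Pi_1Q\le N$. ∎

We also need an adaptive form of the coarea formula [9]. Let $\mathcal V$ be a smooth submanifold of $\mathbb R^{d\times n}$, and let $\Psi:\mathcal V\to\mathbb R^{d\times n}$ be smooth. For $a\in\mathbb R^t$, define on $\mathcal V$

$$
F_a(G)=\big(\langle\Theta_i(a),\Psi(G)\rangle\big)_{i\le t},\qquad J_a=\det(F_a'F_a'^{\,*})^{1/2}.
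$$

The matrix $\Psi(G)$ has transcript $a$ exactly when $F_a(G)=a$. The set $\mathcal V_a=\{F_a=a,\ J_a>0\}$ is a submanifold. Call $G$ *regular* if it lies in some $\mathcal V_a$. Integrals over manifolds are with respect to volume.

**Lemma 4.2.** *For every Borel function $\phi\ge0$ on $\mathcal V$,*

$$
\int_{\{G\text{ regular}\}}\phi=\int_{\mathbb R^t}\Big(\int_{\mathcal V_a}\frac{\phi}{J_a}\Big)\,da.
$$

*Proof.* Use induction on $t$, the case $t=0$ being trivial. On $\mathcal V_a$ the matrix $\Theta_{t+1}$ is fixed, so the next measurement is a smooth function. Appending it multiplies $J_a$ by the norm of its gradient along $\mathcal V_a$. Apply the ordinary coarea formula on the open subset of $\mathcal V_a$ where this gradient is nonzero. ∎

### 4.2. A family of singular systems

Fix $\tau>0$, and define

$$
\pi(\lambda)=\prod_{i=1}^s(1-\lambda/i),\qquad u=\pi(T)c,\qquad\Phi(G)=(\Pi_2u,\ G^Tu).
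$$

Let $\mathcal V$ consist of the zeros of $\Phi$ at which $\operatorname{rank}G\ge d-1$ and $\Pi_1v_0,\dots,\Pi_1v_s$ are independent. On $\mathcal V$ we have $0\ne u\in\mathcal Y$, $\ker G^T=\mathbb Ru$, and $Su=0$. Hence $W=\operatorname{span}\{v_0,\dots,v_s\}$ is $T$-invariant.

Put $U=H+\mathcal Z$ and $Q_0=Q+\mathbb Ru$. Let $j$ be the first index with $v_j\notin Q$, so that $v_0,\dots,v_j\in U$. Call $G\in\mathcal V$ *good* after a given round if the following hold.

- **(G1)** There is no $\tau$-chain of length $\ell+1$. In particular, $j\le\ell$.
- **(G2)** The vectors $v_{j+1},\dots,v_s$ are independent modulo $U$.
- **(G3)** $\Pi_1G$ is injective on $R$.
- **(G4)** If $G^Tv\in R$, then $v\in Q_0$.

Every $G\in\mathcal V$ is good before the first round.

**Lemma 4.3.** *At a good $G$, the derivative of $\Phi$ maps the invisible matrices onto $\mathcal Z\times\mathbb R^n$. Consequently $\mathcal V$ is a smooth manifold, and good points are regular when $\Psi$ is the identity.*

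*Proof.* The coefficient of $v_s$ in $u$ is nonzero. By (G2), therefore, $u\notin U$, the vectors $v_{j+1},\dots,v_{s-1}$ are independent modulo $U+\mathbb Ru$, and $v_j,\dots,v_{s-1}$ are independent modulo $Q_0$.

Regard $u=\pi(ES)c$ as a function of an arbitrary square matrix $S$. Its derivative in the direction $\Xi$ is

$$
u'[\Xi]=\sum_{i<s}\pi_i(T)E\,\Xi v_i,
$$

where $\pi_i$ is a polynomial of degree exactly $s-1-i$. Fix $y\perp u$.

*Step 1. There is a $\Xi$ with $\Xi Q_0=\Xi^TQ_0=0$ and $u'[\Xi]=y$.*

The vectors $\Xi v_j,\dots,\Xi v_{s-1}$ can be chosen freely in $Q_0^\perp$. If $\xi$ is orthogonal to all resulting derivatives, then $\pi_i(T)E\xi\in Q_0$ for $j\le i<s$. Since $s-1-j\ge\ell$, we have $T^lE\xi\in Q_0$ for $0\le l\le\ell$.

Write $E\xi=q+\gamma u$ with $q\in Q$. Because $Tu=0$, $TQ\subset U$, and $U\cap Q_0=Q$, induction gives $q,Tq,\dots,T^\ell q\in Q$. By (G1), $q=0$. Thus $\xi\in\mathbb Ru$, which proves the claim.

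*Step 2. The matrix $\Xi$ can be taken symmetric.*

Let $\Gamma$ be symmetric and vanish on $U+\mathbb Ru$. Then $\Gamma E=E\Gamma=\tau\Gamma$. The skew-symmetric matrix $\Omega=\Gamma S-S\Gamma$ vanishes on $Q_0$, and $E\Omega=\Gamma T-T\Gamma$. Hence

$$
u'[\Omega]=\Gamma u-\pi(T)\Gamma c=0,\qquad
\tau\,v^T\Omega v'=v^T\Gamma Tv'-(Tv)^T\Gamma v'.
$$

On $W$, the matrix $\Gamma$ can induce any symmetric form that vanishes on $v_0,\dots,v_j,u$. The second identity maps these forms to the skew forms on $W$ that vanish on $v_0,\dots,v_{j-1},u$. Both spaces have dimension $\binom{s-j}{2}$. The map is injective, since a zero image implies $v_i^T\Gamma v'=c^T\Gamma T^iv'=0$ for all $v'\in W$.

We can thus choose $\Gamma$ so that $\Xi_1=\Xi+\Omega$ induces a symmetric form on $W$, and hence on $Q+W$. Let $\Pi$ be the orthogonal projector onto $Q+W$. Then

$$
\Sigma=\Xi_1\Pi+\Pi\Xi_1^T-\Pi\Xi_1\Pi
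$$

is symmetric and agrees with $\Xi_1$ on $Q+W$. So $\Sigma Q_0=0$ and $u'[\Sigma]=y$.

*Step 3. Passage from $S$ to $G$.*

Let $\bar G$ be $G$ times the orthogonal projector onto $R^\perp$. By (G4), its range is $Q_0^\perp$. The matrix $\Delta=\frac12\Sigma(\bar G^+)^T$ is invisible and satisfies $\Delta^Tu=0$ and $\Delta G^T+G\Delta^T=\Sigma$. Hence $\Phi'[\Delta]=(\Pi_2y,G^Ty)$. Since $\Pi_2u=0$ and $G^Tu=0$, we obtain this pair for every $y\in\mathbb R^d$.

Let $\bar u\ne0$ be the component of $u$ orthogonal to $Q$. For $x\perp R$, the matrix $\bar ux^T$ is invisible. Modulo the pairs just obtained, its image under $\Phi'$ is $(0,\|\bar u\|^2x)$. By (G3), $G^T\mathcal Y+R^\perp=\mathbb R^n$, and surjectivity follows.

The case $Q=R=0$ shows that $\mathcal V$ is a manifold. In general, surjectivity says that its tangent space and the invisible matrices together span $\mathbb R^{d\times n}$. This is regularity. ∎

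**Lemma 4.4.** *Suppose $G$ is good after some round and there is no $\tau$-chain of length $\ell$. Then arbitrarily close to $G$ there are points of $\mathcal V$ with the same transcript that are good after the next round.*

*Proof.* We use three kinds of small changes.

- (a) $G\mapsto OG$, where $O$ is orthogonal and fixes $U$ pointwise.
- (b) $G\mapsto GO$, where $O$ is orthogonal and fixes $R$ pointwise.
- (c) $G\mapsto G+\eta re^T$, where $r\perp U+W$ and $e\perp R+G^TW$.

Change (a) replaces $v_i$ by $Ov_i$, while (b) and (c) leave all $v_i$ fixed. Each preserves the transcript, membership in $\mathcal V$, and goodness. For (G4) under (c), note that the relevant kernel still contains $Q_0$, and its dimension cannot increase under a small perturbation. By (4.1), all subspaces avoided below are proper.

Suppose the next round is a right query $x$. By (b), arrange that $x\notin R+\operatorname{range}G^T$. This gives (G4) for $R+\mathbb Rx$. Apply (c), with $e$ the component of $x$ orthogonal to $R+G^TW$, to arrange that $Gx\notin U+W$. This gives (G2) and (G3), and (G1) is unchanged.

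Suppose instead that it is a left query $q$, and put $U_+=U+\mathbb Rq$. If $q\notin U$, use (a) to arrange that $q\notin U+W$. In either case $v_{j+1},\dots,v_s$ are independent modulo $U_+$. Thus $q\notin Q_0$, and $G^Tq\notin R$. The new spaces are $Q+\mathbb Rq$, $R+\mathbb RG^Tq$, and $U_++\mathbb RSq$, so (G4) persists. There are two cases.

*Case I: $q\in Q+W$.* Independence forces $q\in Q+\mathbb Rv_j$. Hence $Sq$ is a nonzero multiple of $v_{j+1}$ modulo $U_+$. The index $j$ increases by one, and (G2) persists.

*Case II: $q\notin Q+W$.* By (G4), the component $e$ of $G^Tq$ orthogonal to $R+G^TW$ is nonzero. Apply (c) with $0\ne r\perp U_++W$. This fixes $G^Tq$ and adds $\eta\|e\|^2r$ to $Sq$, so we can arrange that $Sq\notin U_++W$. The index $j$ is unchanged, and (G2) persists.

In both cases $Sq\notin U_+$, which gives (G3). It also shows that if $v$ and $Tv$ lie in $Q+\mathbb Rq$, then $v\in Q$. A new chain of length $\ell+1$ would therefore begin with an old chain of length $\ell$. This gives (G1). ∎

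**Lemma 4.5.** *Suppose that, after each round of a normal algorithm, almost every transcript has no $\tau$-chain of length $\ell$. Then almost every $G\in\mathcal V$ is good after every round.*

*Proof.* Assume the conclusion after some round. By Lemmas 4.2 and 4.3, a Borel subset of $\mathcal V$ is null exactly when it meets almost every $\mathcal V_a$ in a null set. So, for almost every $a$, good points are dense in $\mathcal V_a$ and there is no chain of length $\ell$.

By Lemma 4.4, the points that are good after the next round are dense in $\mathcal V_a$. With $a$ fixed, both this set and $\mathcal V_a$ are semialgebraic. Its complement in $\mathcal V_a$ has empty interior, hence smaller dimension [5, Chapter 2], hence volume zero. This completes the induction. ∎

### 4.3. The lower bound

**Theorem 4.6.** *Let $k\ge11$ and $0<\varepsilon<1$, and let $\mathcal I\subset(0,\infty)$ be a nonempty open interval. For every randomized algorithm of cost at most $(k-6)^2/8$, there are $\tau\in\mathcal I$ and a system (3.1) such that*

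*(a) $B$ has full row rank and $\|C\|^2<\varepsilon$;*

*(b) $\mathcal K_k(1,\tau,1)$ contains the exact solution;*

*(c) the output has $\operatorname{Res}>1-\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* By (4.1), each seed gives finitely many normal algorithms. By Lemma 4.1 and Fubini's theorem, there is a $\tau\in\mathcal I$ such that, for almost every seed, all of them satisfy the hypothesis of Lemma 4.5. Fix this $\tau$.

The vector $e(G)=(I-G^+G)e_n$ is smooth on $\mathcal V$, where $G$ has constant rank. We first find a point of $\mathcal V$ with

$$
\|u\|>1-\varepsilon,\qquad\|C\|^2<\varepsilon,\qquad e(G)\ne0. \tag{4.2}
$$

Choose a unit vector $\hat c\in\mathbb R^m$ whose nonzero entries are exactly the first $s+1$, with $\hat c_1>1-\varepsilon$. Choose an orthogonal $O$ with $O\hat c=e_1$. Take

$$
B=\big(\tau^{-1/2}O\operatorname{diag}(0,1,\dots,m-1)^{1/2}\ \ 0\ \ 0\big),\qquad
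C=\big(0\ \ \sqrt{\varepsilon/2}\,I_p\ \ 0\big).
$$

Then $u=(\hat c_1Oe_1,0)$, and $v_0,\dots,v_s$ are independent vectors of $\mathcal Y$. This point lies in $\mathcal V$ and satisfies (4.2). Draw $G$ from a smooth probability density $\phi$ on $\mathcal V$, compactly supported where (4.2) holds.

On $\mathcal V$ we have $u^TT=0$, so $c-u=(I-\pi(T))c$ is orthogonal to $u$. Moreover, $(0,u)$ is a null vector of the symmetric matrix $\mathcal A$. On the support of $\phi$, every $w$ therefore satisfies

$$
\operatorname{Res}(w)\ge u^Tc/\|u\|=\|u\|>1-\varepsilon. \tag{4.3}
$$

Now put $\Psi_\delta(G)=G+\delta ue(G)^T$. This leaves $C$ unchanged and adds $\delta^2\|e(G)\|^2uu^T$ to $GG^T$, so (a) holds for $\delta>0$. The new matrix $T_\delta$ agrees with $T$ on the invariant subspace $u^\perp$, and $T_\delta u=\lambda_0u$ with $\lambda_0>0$. Since $\pi(T)(c-u)=0$,

$$
(T_\delta-\lambda_0I)\pi(T_\delta)c=0.
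$$

This polynomial has degree $s+1<k$, and Lemma 3.1 gives (b).

For (c), fix a normal algorithm satisfying the hypothesis of Lemma 4.5. Let $\mathcal F$ be the set of final transcripts for which its output has $\operatorname{Res}>1-\varepsilon$. Let $\psi_\delta(a)$ be the inner integral in Lemma 4.2 for $\Psi=\Psi_\delta$. Then

$$
\Pr\{\Psi_\delta(G)\text{ has transcript in }\mathcal F\}\ge\int_{\mathcal F}\psi_\delta(a)\,da.
$$

For $\delta=0$ the right side equals one, by (4.3) and Lemmas 4.3 and 4.5.

Fix $a$, and let $0\le\chi\le1$ be a smooth cutoff, compactly supported in the open set where $J_a>0$ for $\delta=0$. By the implicit function theorem and a partition of unity, $\int_{\mathcal V_a}\chi\phi/J_a$ is continuous in $\delta$ at zero. Letting $\chi$ increase to one on that set gives

$$
\liminf_{\delta\to0}\psi_\delta(a)\ge\psi_0(a).
$$

By Fatou's lemma, the probability that this normal algorithm attains $\operatorname{Res}\le1-\varepsilon$ on $\Psi_\delta(G)$ tends to zero.

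Sum over the finitely many orders of types, and average over the seed using dominated convergence. For some $\delta>0$, the original algorithm attains $\operatorname{Res}\le1-\varepsilon$ with probability less than $\varepsilon$. The same then holds for at least one fixed $G$ in the support of $\phi$. ∎

**Remark 4.7.** In (3.1), $\|C\|^2$ is the quantity $\nu_{\max}$ of [11]. Theorem 4.6 thus applies with arbitrarily weak coupling, and with the parameter known in advance to any fixed accuracy.

**Remark 4.8.** Both lower bounds exploit extreme sensitivity to $\tau$. In Theorem 3.3 the added columns are large. In Theorem 4.6 one singular value of $B$ is small, and the proof gives no estimate for it. Some ill-conditioning is necessary: if $S$ has bounded condition number, the conjugate gradient method on $S$ halves the residual at bounded cost.

## 5. Conclusions

In exact arithmetic and the matrix-vector model, matching $k$ steps of GMRES with the best GSOR preconditioner costs $\Theta(k^2)$ GSOR steps in the worst case, with or without randomization. For deterministic algorithms and $f=0$, the cost is $k^2/2+O(k)$, and for a finite list of values of $\tau$ it is determined up to a shift of $k$ by two. No rule for choosing the parameters can therefore guarantee the tuned performance on all systems at a constant multiple of the tuned cost.

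These results leave room for effective rules on particular classes of problems, and we make no claim about the numerical stability of Algorithm 2.1. We have not determined the randomized cost for a finite list, the best randomized constant, or the dependence of the cost on the condition number and the working precision.
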